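# The Largest Effect Size Attainable with a Given Number of Pairwise Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence of two random vectors can be tested one pair of components at a time. If an oracle names the few components that take part in the dependence, then a suitably conditioned pairwise test retains a dimension-free share of the total conditional mutual information. We determine the share that $N$ tests can guarantee without an oracle, up to logarithmic factors and factors depending only on the sparsity. For two vectors of dimension $d$ with $s\ge2$ active components each and $N=d^\nu$, $2\le\nu\le2s$, this share is
$$d^{-\max\{2s-2\nu,\;s-\nu/2\}/(s-1)}.$$
A single random design attains it without tuning, sample splitting or parametric assumptions. The matching impossibility result holds for normal distributions. For normal vectors with arbitrary fixed within-vector covariances, we also show that the same design attains a dimension-free share with $O(d^2\log^2d)$ tests for most positions of the active components.

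## 1 INTRODUCTION

Consider random vectors $X=(X_1,\dots,X_{d_X})$, $Y=(Y_1,\dots,Y_{d_Y})$ and $Z$, and the hypothesis
$$\mathcal H_0:\ X\perp\!\!\!\perp Y\mid Z .$$
A pairwise procedure tests several statements $X_i\perp\!\!\!\perp Y_j\mid(Z,X_S,Y_T)$ and rejects $\mathcal H_0$ if one of them is rejected. The *effect size* of such a test is the corresponding conditional mutual information. It never exceeds $\mathcal I:=I(X;Y\mid Z)$.

Hochsprung et al. [2023] showed that conditioning on components independent of $X_i$, or of $Y_j$, cannot decrease the effect size and can increase it greatly. Their algorithms obtain these components from an oracle or estimate them on part of the sample. This leaves open how much of $\mathcal I$ a pairwise procedure can secure without the oracle, how many tests it needs, and which ones.

We answer these questions for sparse between-vector dependence and arbitrary within-vector dependence. Theorem 1 gives the trade-off between the number of tests and the guaranteed effect size. In the worst case, matching the oracle requires exhaustive search. Theorem 2 shows that, for normal vectors with fixed covariances, most positions of the active components are far easier. One design achieves both guarantees.

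**Related work.** Gerhardus and Runge [2020] use conditioning to raise effect sizes in causal discovery. Chaudhuri [2014] and Drton et al. [2024] compare partial correlations under known independences. Hall and Jin [2010] and Ghosh et al. [2026] exploit correlation when testing normal means. Franquesa Monés et al. [2026] bound the number of tests needed to learn a graph from exact independence answers, a setting in which effect sizes play no role.

Closest to Theorem 2 is the work of Kelner et al. [2023] on small dictionaries that correlate with every sparse combination of correlated covariates. They treat covariances with few outlying eigenvalues and obtain a polynomial saving over exhaustive search in general.

Several ingredients below are known. The reduction to pairwise statements by the chain rule is classical [Studený, 2005]. Sampling sets at all size scales goes back at least to Bourgain [1985]. Hiding a random set in a symmetric set function is a standard lower-bound technique [Svitkina and Fleischer, 2011]. Lemma 4 uses the trace–rank inequality behind the bound of Welch [1974].

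Section 2 fixes the setting, Section 3 describes the design, and Section 4 states the results. Full proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 NOTATION

We describe a test by the components that it leaves out. An *$X$-step* is a pair $e=(U,i)$ with $U\subset\{1,\dots,d_X\}$ and $i\notin U$. It leads from $U$ to $U+i:=U\cup\{i\}$, and its *level* is $|U|+1$. A $Y$-step $e'=(V,j)$ is defined in the same way. A *test* is a pair of steps, with effect size
$$\Delta(e,e'):=I\big(X_i;Y_j\mid Z,\,X_{(U+i)^c},\,Y_{(V+j)^c}\big).$$

Under alternatives we assume $0<\mathcal I<\infty$. Put $F(U,V):=I(X_{U^c};Y_{V^c}\mid Z)$. This function is nonincreasing in both arguments, and two applications of the chain rule give
$$\Delta(e,e')=F(U,V)-F(U+i,V)-F(U,V+j)+F(U+i,V+j).\tag{1}$$
Any two orderings of the components therefore give $d_Xd_Y$ tests whose effect sizes sum to $\mathcal I$.

### 2.2 SPARSE DEPENDENCE

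Fix $1\le s_X\le d_X$ and $1\le s_Y\le d_Y$. We call a distribution *sparse* if there are *active sets* $A,B$ of sizes $s_X,s_Y$ such that
$$X_{A^c}\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad X\perp\!\!\!\perp Y_{B^c}\mid Z.$$
Then
$$F(U,V)=0\quad\text{whenever }U\supseteq A\text{ or }V\supseteq B.\tag{2}$$

Hochsprung et al. [2023] work under the following condition, which all normal distributions satisfy.

**Assumption 1.** For all index sets $S,T$, if $X_i\perp\!\!\!\perp Y_j\mid Z$ for all $(i,j)\in S\times T$, then $X_S\perp\!\!\!\perp Y_T\mid Z$.

Under Assumption 1, sparsity means exactly that all pairs that are dependent given $Z$ lie in $A\times B$.

## 3 CHOOSING THE PAIRWISE TESTS

### 3.1 WITH KNOWN ACTIVE SETS

Take steps from $\emptyset$ to $A$ and from $\emptyset$ to $B$. By (1) and (2), the resulting $s_Xs_Y$ effect sizes sum to $\mathcal I$. An oracle thus secures the effect size $\mathcal I/(s_Xs_Y)$.

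### 3.2 WITH UNKNOWN ACTIVE SETS

Let $H_X:=\sum_{k=1}^{d_X}1/k$, and define $H_Y$ likewise. A *random test* is drawn as follows.

1. Draw a level $k\in\{1,\dots,d_X\}$ with probability $1/(kH_X)$.
2. Draw an $X$-step uniformly from level $k$.
3. Draw a $Y$-step independently in the same way.

The procedure performs $M$ independent random tests, each at significance level $\alpha/M$. The design uses neither the data nor the sparsity.

**Lemma 1.** If the univariate tests are valid, then the procedure has significance level $\alpha$.

*Proof.* Under $\mathcal H_0$ we have $F\equiv0$, so every tested statement is true. Condition on the design and apply the union bound, as in Hochsprung et al. [2023]. ∎

## 4 THEORETICAL RESULTS

### 4.1 THE OPTIMAL TRADE-OFF

For integers $t\ge1$, define
$$c_X(t):=d_X\max\{1,d_X/t\}^{s_X-1},\qquad c_Y(t):=d_Y\max\{1,d_Y/t\}^{s_Y-1}.$$
Roughly, $c_X(t)$ is the number of random steps of level $t$ needed to find one that adds the last missing element of $A$. For $N\ge d_Xd_Y$, put
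$$t_0:=\min\{t:c_X(t)\le N\},\qquad u_0:=\min\{u:c_Y(u)\le N\},$$
$$\ell:=\min\{t:c_X(t)c_Y(t)\le N\},\qquad \Lambda:=\max\{t_0u_0,\ \ell\}.$$
Much smaller budgets guarantee nothing. If all components are independent except for one random pair, then a given test has positive effect size with probability $1/(d_Xd_Y)$.

**Theorem 1.** Let $N\ge d_Xd_Y$ and $\kappa:=8^{s_X+s_Y}H_XH_Y$.

**(a)** For every sparse distribution, a random test satisfies
$$\Pr\Big(\Delta\ge\frac{\mathcal I}{8s_Xs_Y\Lambda}\Big)\ge\frac1{\kappa N}.$$

**(b)** For every $\mathcal I\in(0,1/4]$, there are nonsingular normal distributions $P_{A,B}$, with active sets $A,B$ and total information $\mathcal I$, with the following property. If $A$ and $B$ are independent and uniformly random, then every fixed test satisfies
$$\Pr\Big(\Delta>\frac{44\,\mathcal I}{\Lambda}\Big)\le\frac{2s_Xs_Y}{N}.$$

**(c)** If normality is replaced by Assumption 1, then the distributions in (b) can be chosen so that the laws of $(X,Z)$ and $(Y,Z)$ do not depend on $A,B$.

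Thus $3\kappa N$ random tests reach an effect size of order $\mathcal I/\Lambda$ with probability at least $0.95$. Any $N/(20s_Xs_Y)$ tests exceed that order with probability at most $0.1$.

The second conclusion also covers adaptive procedures that observe effect sizes below the threshold as zero, since these follow a fixed list until their first success. By (c), knowing both within-vector distributions does not help in general.

*Proof sketch.* For (a), random orderings spread $\mathcal I$ over a grid of tests. If all of these have small effect sizes, then either a far corner of the grid carries much information, or many row or column tails do. By (2), completing one active set concentrates an entire tail on a few tests. Only the corner requires completing both sets. For (b), we construct normal vectors for which leaving out a component removes an equal, small share of the information, unless it completes the active set. See Sections B.1 and B.2.

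**Example 1.** Let $d_X=d_Y=d$, $s_X=s_Y=s\ge2$ and $N=d^\nu$ with $2\le\nu\le2s$. Up to rounding,
$$\Lambda=\begin{cases}d^{(2s-2\nu)/(s-1)},&\nu\le2s/3,\\[2pt] d^{(s-\nu/2)/(s-1)},&\nu\ge2s/3.\end{cases}$$
For $s>3$ there is a phase transition at $\nu=2s/3$. The formula has three further consequences.

- For fixed $s$, coming within a constant factor of the oracle takes at least order $d^{2s}$ tests.
- One might guess supersets of $A$ and $B$ of size $m$ and apply Section 3.1 to each guess. This takes about $m^2(d/m)^{2s}$ tests and guarantees the share $1/m^2$, hence $1/\ell^2$ on budget $N$. In the second regime, the optimal loss is only the square root of this loss.
- If $s\ge1+\log N$, then $t_0,u_0\ge d/e$. The plain chain rule, with $d^2$ tests and share $1/d^2$, is then optimal up to a constant among procedures with at most $N/(20s^2)$ tests.

### 4.2 TYPICAL ACTIVE SETS OF NORMAL VECTORS

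In Theorem 1(b), the covariance matrices are adapted to the active sets. For normal vectors this is necessary.

**Theorem 2.** Let $0<\delta\le1/2$, $d_X\ge s_X^4/\delta$ and $d_Y\ge s_Y^4/\delta$. Fix arbitrary positive definite covariance matrices of $X$ given $Z$ and of $Y$ given $Z$. One can discard at most a fraction $\delta$ of the sets $A$, and at most a fraction $\delta$ of the sets $B$, so that the following holds.

For every jointly normal distribution with these covariance matrices, with retained active sets and with $0<\mathcal I\le1/4$, a random test satisfies
$$\Pr(\Delta\ge\theta\,\mathcal I)\ge\frac{\theta}{9s_Xs_Y\,d_Xd_YH_XH_Y},\qquad \theta:=\frac{\delta^4}{450(s_Xs_Y)^5}.$$

The share $\theta$ involves neither the dimensions nor a condition number. The cross-covariances on $A\times B$ may be chosen adversarially. By Theorem 1(c), no such guarantee holds under Assumption 1 alone.

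*Proof sketch.* A difficult active set determines a direction that is nearly orthogonal to the directions of most sets sharing at most one index with it. Many such directions cannot fit into the span of a small random set of indices. See Section B.3.

### 4.3 SAMPLE SIZES

For normal data, Theorem 1 also determines the sample size needed by Bonferroni procedures.

**Proposition 1.** Consider $n\ge2(d_X+d_Y+d_Z)$ independent observations from a nonsingular sparse normal distribution with $\mathcal I\le1/4$. Perform $M$ exact two-sided partial correlation tests at significance level $\alpha/M$, where $\alpha\le0.1$, and put $q:=\log(M/\alpha)$.

**(a)** There is an absolute constant $C$ such that $M=\lceil3\kappa N\rceil$ random tests have power at least $0.9$ whenever $n\mathcal I\ge Cs_Xs_Y\Lambda q$.

**(b)** If $M\le N/(20s_Xs_Y)$ and $n\mathcal I\le\Lambda/(200q^2)$, then any $M$ tests chosen independently of the data have power at most $0.1+4\alpha$ against some such distribution.

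The proof is in Section B.4.

## 5 DISCUSSION AND OUTLOOK

The results suggest a simple rule: condition on all components except a random set whose size is spread evenly on the logarithmic scale. This rule is nearly optimal at every budget and every fixed sparsity.

The results also have limitations. We have not optimized the logarithmic factors or the dependence on $s_X,s_Y$. The conditioning sets are large, so turning effect size into power for non-normal data needs further assumptions [Shah and Peters, 2020]. The covariance matrices in Theorem 1(b) are close to singular. That bound concerns individual effect sizes and does not restrict statistics that pool many weak tests.

For normal vectors, it remains open whether tests chosen from the known covariance matrices can extend Theorem 2 to all active sets. This is closely related to the dictionary problem of Kelner et al. [2023].

## References

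T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, 3rd edition, 2003.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

S. Chaudhuri. Qualitative inequalities for squared partial correlations of a Gaussian random vector. *Annals of the Institute of Statistical Mathematics*, 66, 2014.

M. Drton, L. Henckel, B. Hollering, and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020.

D. Ghosh, E. Dobriban, and S. K. Sarkar. Global testing of Gaussian means by combining marginal and conditional evidence. arXiv:2610.40899, 2026.

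P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, 38(3):1686–1732, 2010.

T. Hochsprung, J. Wahl, A. Gerhardus, U. Ninad, and J. Runge. Increasing effect sizes of pairwise conditional independence tests between random vectors. *UAI*, PMLR 216:879–889, 2023.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3):1514–1538, 2020.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3), 1974.

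## A BACKGROUND MATERIAL

### A.1 GEOMETRY OF NORMAL VECTORS

Condition on $Z$ and center all variables. Choose bases $(v_i)$ and $(w_j)$ of Euclidean spaces whose Gram matrices are the inverse covariance matrices of $X$ and $Y$. Then
$$\xi:=\sum_iX_iv_i,\qquad\zeta:=\sum_jY_jw_j$$
are standard normal, with cross-covariance $K=\sum_{i,j}\operatorname{Cov}(X_i,Y_j)\,v_iw_j^\top$. Conversely, any two bases and any $K$ with $\|K\|<1$ define a nonsingular normal distribution.

Let $P_U$ and $Q_V$ be the orthogonal projections onto the spans of $(v_i)_{i\in U}$ and $(w_j)_{j\in V}$. Observing $X_{U^c}$ is equivalent to observing $P_U^\perp\xi$, and likewise for $Y$. Hence
$$F(U,V)=-\tfrac12\log\det(\mathrm{Id}-RR^\top),\qquad R=P_U^\perp KQ_V^\perp.\tag{3}$$
Sparsity with active sets $A,B$ means that $K=P_AKQ_B$.

### A.2 SAMPLE PARTIAL CORRELATIONS

A normal pair with partial correlation $\rho$ has $\Delta=-\frac12\log(1-\rho^2)$. Its sample partial correlation given $k$ variables has the law of an ordinary sample correlation of $n-k$ normal pairs with correlation $\rho$ [Anderson, 2003, Chapter 4]. With $r=n-k-2$, the associated $t$-statistic has the law of
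$$\frac{G+\lambda\chi_{r+1}}{\chi_r/\sqrt r},\qquad\lambda=\frac{\rho}{\sqrt{1-\rho^2}},\tag{4}$$
where the standard normal variable $G$ and the two chi variables are independent.

## B PROOFS

### B.1 PROOF OF THEOREM 1(a)

Divide $F$ and $\Delta$ by $\mathcal I$. Put $\sigma:=s_X+s_Y$ and $\varepsilon:=1/(8s_Xs_Y\Lambda)$, and call a test *large* if $\Delta\ge\varepsilon$. Let $\pi(k,l)$ be the fraction of large tests among those with levels $(k,l)$, and zero outside the possible range. Define
$$\eta:=\sum_{k,l}\frac{\pi(k,l)}{kl}.$$
A random test is large with probability $\eta/(H_XH_Y)$. We must show that $8^\sigma N\eta\ge1$.

Order the components of each vector independently and uniformly at random. Let $U_t$ and $V_u$ consist of the first $t$ and $u$ indices. The *cell* $(t,u)$ is the test formed by the steps $U_{t-1}\to U_t$ and $V_{u-1}\to V_u$. It is uniform among the tests with levels $(t,u)$. Its effect size $\Delta_{t,u}$ is called its *mass*. The masses are nonnegative and sum to one.

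The *completion* of a set $U$ consists of the at most $s_X$ steps that add the elements of $A\setminus U$ in increasing order. Completions for $Y$ use $B$.

**Lemma 2.** For $1\le t\le d_X$, the probability that a given step of level $k$ belongs to the completion of $U_{t-1}$ is at most $c_X(t)\binom{s_X-1}{k-t}$ times its probability under the uniform law on level $k$.

*Proof.* Drop the subscript $X$. The step $(U,i)$ can occur only if $i\in A$ and $U_{t-1}=U\setminus S$ for some $S\subseteq A\setminus\{i\}$ of size $k-t$. Its probability is therefore at most $\binom{s-1}{k-t}/\binom d{t-1}$. There are $k\binom dk$ steps of level $k$. For $0\le k-t<s$,
$$\frac{k\binom dk}{\binom d{t-1}}=k\prod_{j=t}^k\frac{d-j+1}{j}\le d\,(d/t)^{k-t}\le c(t).\qquad∎$$

The binomial coefficient vanishes unless $t\le k\le s_Xt$. For fixed $k$, its sum over $t$ is at most $2^{s_X-1}$.

We cover the grid by four classes of cells:

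- *initial cells*, with $t\le t_0$ and $u\le u_0$;
- *corner cells*, with $t>\ell$ and $u>\ell$;
- *$X$-cells*, with $u\le\ell$ and either $t>\ell$, or $t>t_0$ and $t/t_0\ge u/u_0$;
- *$Y$-cells*, defined symmetrically.

These classes cover all cells. Indeed, if $t,u\le\ell$ and the cell is not initial, then the larger of $t/t_0$ and $u/u_0$ exceeds one.

**Step 1: large cells.** Let $E_1$ be the event that some cell is large. Then
$$\Pr(E_1)\le\sum_{t,u}\pi(t,u)\le d_Xd_Y\eta\le N\eta.\tag{5}$$

**Step 2: the corner.** Let $E_2$ be the event that the corner cells have total mass at least $s_Xs_Y\varepsilon$. We may assume $\ell<\min\{d_X,d_Y\}$, since otherwise $E_2$ is empty.

The corner has mass $F(U_\ell,V_\ell)\le F(U_{t-1},V_{u-1})$ for all $t,u\le\ell$. By (1) and (2), the right-hand side is the sum of the effect sizes of the at most $s_Xs_Y$ tests formed by the two completions. On $E_2$, one of these tests is large. Lemma 2 and the independence of the orderings give
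$$\Pr(E_2)\le c_X(t)c_Y(u)\sum_{k,l}\binom{s_X-1}{k-t}\binom{s_Y-1}{l-u}\pi(k,l).$$

Average over the at least $\ell^2/4$ pairs with $t,u\in(\ell/2,\ell]$. For these pairs, $c_X(t)c_Y(u)\le2^{\sigma-2}N$, and every nonzero term has $kl\le s_Xs_Y\ell^2$. Therefore
$$\Pr(E_2)\le s_Xs_Y4^{\sigma-1}N\eta.\tag{6}$$

**Step 3: the tails.** Define
$$\gamma_{t,u}:=\sum_{t'\ge t}\Delta_{t',u}=F(U_{t-1},V_{u-1})-F(U_{t-1},V_u).$$
Call an $X$-cell *heavy* if $\gamma_{t,u}\ge s_X\varepsilon$. By (1) and (2), $\gamma_{t,u}$ is also the sum of the at most $s_X$ effect sizes obtained by pairing the completion of $U_{t-1}$ with the step $V_{u-1}\to V_u$. Hence
$$\Pr\big((t,u)\text{ is heavy}\big)\le c_X(t)\sum_k\binom{s_X-1}{k-t}\pi(k,u).\tag{7}$$

Let $h_X$ count the heavy $X$-cells with $t\le\ell+1/\varepsilon$. Every $X$-cell in this range satisfies
$$\varepsilon\,t\,u\,c_X(t)\le2N.\tag{8}$$
To see this, we distinguish three cases.

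- If $t>\ell$, then $u\,c_X(t)\le d_Yc_X(\ell)\le N$ and $\varepsilon t\le2$.
- If $t\le\ell$ and $s_X\le2$, then $t\,c_X(t)$ is nondecreasing in $t$. The left-hand side of (8) is at most $\varepsilon\ell\,d_Yc_X(\ell)\le N$.
- If $t\le\ell$ and $s_X\ge3$, then $t_0<t\le d_X$, so $c_X(t)\le N(t_0/t)^2$. Also $u\le u_0t/t_0$. The left-hand side is at most $\varepsilon t_0u_0N\le N$.

Sum (7) over these cells, using (8) and $k\le s_Xt$. This yields
$$\varepsilon\,\mathbb Eh_X\le s_X2^{s_X}N\eta.\tag{9}$$
The analogous bound holds for $h_Y$.

**Step 4: adding up the mass.** Suppose that neither $E_1$ nor $E_2$ occurs. For fixed $u\le\ell$, the $X$-cells, if there are any, form a terminal interval in $t$ that starts no later than $\ell+1$. The heavy cells come first, and each has mass below $\varepsilon$. The remaining cells have total mass below $s_X\varepsilon$.

The interval therefore has mass at most $s_X\varepsilon$ plus $\varepsilon$ times its contribution to $h_X$. This remains true if a heavy cell has $t>\ell+1/\varepsilon$, because the contribution is then at least $1/\varepsilon$. Summing over the four classes gives
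$$1\le\varepsilon\,(t_0u_0+s_Xs_Y+s_X\ell+s_Y\ell)+\varepsilon(h_X+h_Y)\le\tfrac12+\varepsilon(h_X+h_Y).$$

It follows that $1\le\mathbf 1_{E_1}+\mathbf 1_{E_2}+2\varepsilon(h_X+h_Y)$ always holds. Taking expectations and using (5), (6) and (9),
$$1\le\big(1+s_Xs_Y4^{\sigma-1}+s_X2^{s_X+1}+s_Y2^{s_Y+1}\big)N\eta\le8^\sigma N\eta.\qquad∎$$

### B.2 PROOF OF THEOREM 1(b) AND (c)

**Lemma 3.** Let $\emptyset\ne A\subseteq\{1,\dots,d\}$, and let $m\ge1$ be an integer. There are linearly independent vectors $v_1,\dots,v_d$ and a unit vector $a$ in the span of $(v_i)_{i\in A}$ such that $\phi(U):=\|P_U^\perp a\|^2$ satisfies
$$\Big|\phi(U)-\Big(1-\frac{|U|}m\Big)_+\mathbf 1\{A\not\subseteq U\}\Big|\le\frac1{2m}\quad\text{for all }U.$$

*Proof.* Choose $g_1,\dots,g_d\in\mathbb R^m$ generically subject to $\sum_{i\in A}g_i=0$. This constraint does not restrict any subfamily that omits an element of $A$. We may thus assume that, whenever $A\not\subseteq U$ and $k=|U|\le m$, the first $k$ coordinates of $(g_i)_{i\in U}$ form an invertible matrix $G_1$. Let $G_2$ contain the remaining coordinates.

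Put $D=\operatorname{diag}(1,\tau,\dots,\tau^{m-1})$, with corresponding blocks $D_1,D_2$. The span of $(Dg_i)_{i\in U}$ is the graph of the map $D_2G_2G_1^{-1}D_1^{-1}$, whose entries are $O(\tau)$. As $\tau\to0$, it converges to the span of the first $k$ coordinate vectors. Its squared distance from $a_0=(1,\dots,1)/\sqrt m$ therefore tends to $1-k/m$. Fix a sufficiently small $\tau>0$.

Next, add $\tau'a_0$ to one vector $Dg_i$ with $i\in A$, and call the resulting family $(g_i')$. For small $\tau'>0$, the finitely many distances above change arbitrarily little, while $\sum_{i\in A}g_i'=\tau'a_0$.

Finally, let $v_i=(g_i',\tau''e_i)\in\mathbb R^m\oplus\mathbb R^d$, where $e_i$ is the $i$th coordinate vector. These vectors are linearly independent. Let $a$ be the normalization of $\sum_{i\in A}v_i$. As $\tau''\to0$, we have $a\to(a_0,0)$, and the same spans converge because their limiting generators are linearly independent.

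This proves the bound when $A\not\subseteq U$ and $|U|\le m$. For larger such sets it follows from monotonicity of $\phi$. If $A\subseteq U$, then $\phi(U)=0$. ∎

Call a step $(U,i)$ a *hit* if $|U|<m$, $i\in A$ and $A\subseteq U+i$. By Lemma 3, a step that is not a hit decreases $\phi$ by at most $2/m$. No step decreases $\phi$ by more than one. For a uniformly random set $A$ of size $s$, a fixed step is a hit with probability at most
$$\frac sd\min\{1,m/d\}^{s-1}=\frac s{c(m)}.\tag{10}$$

Apply Lemma 3 to $(A,m_X)$ and to $(B,m_Y)$, obtaining $a,\phi$ and $b,\psi$. Define $P_{A,B}$ as in Section A.1, with $K=\rho\,ab^\top$, $1-\rho^2=e^{-2\mathcal I}$ and an independent normal $Z$. It is sparse with active sets $A,B$. By (3),
$$F(U,V)=-\tfrac12\log\big(1-\rho^2\phi(U)\psi(V)\big).$$
On $[0,1]^2$, the mixed derivative of $-\frac12\log(1-\rho^2xy)$ is
$$\frac{\rho^2}{2(1-\rho^2xy)^2}\le e^{4\mathcal I}\mathcal I\le e\,\mathcal I.$$
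Consequently, (1) gives
$$\Delta\le e\,\mathcal I\,\big(\phi(U)-\phi(U+i)\big)\big(\psi(V)-\psi(V+j)\big).\tag{11}$$

We now choose $m_X$ and $m_Y$, noting that $t_0,u_0\le\ell$.

*Case $t_0u_0>\ell$.* Then $t_0,u_0\ge2$. Take $m_X=t_0-1$ and $m_Y=u_0-1$, so that $c_X(m_X),c_Y(m_Y)>N$. By (10), at least one of the two steps is a hit with probability at most $(s_X+s_Y)/N\le2s_Xs_Y/N$. If neither is a hit, then (11) is at most $16e\,\mathcal I/(t_0u_0)<44\,\mathcal I/\Lambda$.

*Case $t_0u_0\le\ell$ and $\ell\ge2$.* Take $m_X=m_Y=\ell-1$. Both steps are hits with probability at most $s_Xs_Y/N$. Otherwise, (11) is at most $4e\,\mathcal I/\ell<44\,\mathcal I/\Lambda$.

*Case $\ell=1$.* Then $\Lambda=1$, and any choice works because $\Delta\le\mathcal I$. This proves (b).

For (c), take one vector $X^{A'}$ for every possible active set $A'$, with the marginal law constructed above. Take vectors $Y^{B'}$ likewise. Make all of them independent, except that $(X^A,Y^B)$ is coupled as in $P_{A,B}$.

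Let the new $i$th component of $X$ encode $(X_i^{A'})_{A'}$ as one real number by a Borel isomorphism, and do the same for $Y$. The marginal laws no longer depend on $A,B$, and the added independent vectors do not change $F$. Assumption 1 holds because the encoded vectors are jointly normal. ∎

### B.3 PROOF OF THEOREM 2

Given a set $A$ of size $s$, let $U^*$ be the union of a uniformly random set of $2s$ indices and an independent uniformly random element of $A$.

**Lemma 4.** Let $v_1,\dots,v_d$ be a basis, $0<\delta\le1/2$ and $d\ge s^4/\delta$. For all but a fraction $\delta$ of the sets $A$ of size $s$, every unit vector $x$ in the span of $(v_i)_{i\in A}$ satisfies
$$\mathbb E\|P_{U^*}x\|^2\ge\beta:=\frac{\delta^2}{3s^4}.$$

*Proof.* Let $p$ be the fraction of exceptional sets. For each of them choose a violating unit vector $x_A$, and put $x_A=0$ for all other sets.

Let $k=\lceil s^4/\delta\rceil\le d$. Draw a uniform set $W$ of $k$ indices, and then two independent uniform subsets $A,A'\subseteq W$ of size $s$. The positive semidefinite matrix $S=\mathbb E[x_Ax_A^\top\mid W]$ has rank at most $k$ and expected trace $p$. Hence
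$$\mathbb E\langle x_A,x_{A'}\rangle^2=\mathbb E\operatorname{tr}S^2\ge\frac{\mathbb E(\operatorname{tr}S)^2}k\ge\frac{p^2}k.\tag{12}$$

Now condition on an exceptional $A$, but not on $W$. The event $|A\cap A'|\ge2$ has probability at most $s^4/(2k^2)$. Given $|A\cap A'|=j\in\{0,1\}$, the set $A'$ is uniform among all sets with that intersection size.

Such a set can be drawn inside $U^*$. Choose $s-j$ elements uniformly from $U^*\setminus A$, which has at least $s$ elements, and add the selected element of $A$ if $j=1$. Since $\langle x_A,x_{A'}\rangle^2\le\|P_{A'}x_A\|^2$, the conditional mean of the left-hand side is at most $\beta$.

Together with (12), this gives $p^2/k\le p\,(s^4/(2k^2)+\beta)$. Because $s^4/\delta\le k\le3s^4/(2\delta)$, we obtain $p\le s^4/(2k)+k\beta\le\delta$. ∎

Apply Lemma 4 to both bases from Section A.1, with constants $\beta_X,\beta_Y$, and discard the exceptional sets.

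The precision matrix of $(\xi,\zeta)$ has off-diagonal block $-\tilde K$, where $\tilde K=K(\mathrm{Id}-K^\top K)^{-1}$. Its diagonal blocks have norm at most $(1-\|K\|^2)^{-1}\le e^{2\mathcal I}$. If $\rho_i$ are the singular values of $K$, then the singular value decomposition gives
$$\tilde K=P_A\tilde KQ_B,\qquad\|\tilde K\|_F^2=\sum_i\frac{\rho_i^2}{(1-\rho_i^2)^2}\ge2\mathcal I.$$

Write $J(U,V):=I(X_U;Y_V\mid Z,X_{U^c},Y_{V^c})$. This conditioning restricts the precision matrix to the ranges of $P_U$ and $Q_V$. A normal pair with diagonal precision blocks $D_1,D_2$ and off-diagonal block $L$ has mutual information
$$-\tfrac12\log\det(\mathrm{Id}-RR^\top)\ge\tfrac12\|R\|_F^2,\qquad R=D_1^{-1/2}LD_2^{-1/2}.$$
Thus $J(U,V)\ge\frac12e^{-4\mathcal I}\|P_U\tilde KQ_V\|_F^2$.

Draw $U^*$ and $V^*$ independently. Apply Lemma 4 first to the columns of $\tilde KQ_{V^*}$ and then to the rows of $\tilde K$. This yields
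$$\mathbb EJ(U^*,V^*)\ge e^{-1}\beta_X\beta_Y\,\mathcal I.$$

Build $U^*$ by adding its $2s_X$ uniform indices in random order, followed by the selected active index if it is new. Build $V^*$ likewise. By the chain rule, $J(U^*,V^*)$ is a sum of at most $9s_Xs_Y$ effect sizes, where absent steps contribute zero. One fixed position in this sum has mean at least
$$\frac{\beta_X\beta_Y}{9e\,s_Xs_Y}\,\mathcal I\ge2\theta\,\mathcal I.$$
Since $\Delta\le\mathcal I$, the effect size in this position is at least $\theta\mathcal I$ with probability at least $\theta$.

Each of the first $2s_X$ steps is uniform on its level. The final step takes any given value with at most $d_X$ times the uniform probability on its level. All levels are at most $3s_X$. The law of each step is therefore bounded by $3s_Xd_XH_X$ times the law used in Section 3.2. The same holds for $Y$, and the claim follows. ∎

### B.4 PROOF OF PROPOSITION 1

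**(a)** By Theorem 1(a), with probability at least $1-e^{-3}>0.95$ the design contains a test with $n\Delta\ge Cq/8$. Condition on the design and consider this test. In (4), we have $r\ge n/2\ge2Cq$ and $r\lambda^2\ge n\Delta\ge Cq/8$.

For $\lambda=0$, the statistic exceeds $4\sqrt q$ in absolute value with probability at most
$$\Pr(|G|>2\sqrt q)+\Pr(\chi_r^2<r/4)\le2e^{-2q}+e^{-r/4}\le e^{-q},$$
provided that $C\ge4$. Here we used $q\ge2$. The critical value is thus at most $4\sqrt q$.

For large $C$, the events $|G|\le3$, $\chi_{r+1}\ge\sqrt r/2$ and $\chi_r\le2\sqrt r$ hold together with probability at least $0.95$. On these events, (4) has absolute value at least $\sqrt{Cq/8}/4-3/2>4\sqrt q$. The power is at least $0.95^2>0.9$.

**(b)** Draw $P_{A,B}$ as in Theorem 1(b). With probability at least $0.9$, all chosen tests satisfy $\rho^2\le2\Delta\le88\,\mathcal I/\Lambda$, and hence $nq^2\rho^2\le1/2$.

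By Section A.2, each test can be evaluated on $n'\le n$ normal pairs with unit variances. Let $L$ be the likelihood ratio of correlation $\rho$ against correlation zero for these pairs. A Gaussian integral gives
$$\mathbb E_0L^q=\big[(1-\rho^2)^{q-1}\big(1-(q-1)^2\rho^2\big)\big]^{-n'/2}\le(1-q^2\rho^2)^{-n}\le2.$$
By Hölder's inequality, the test rejects with probability at most $2^{1/q}(\alpha/M)^{1-1/q}\le4\alpha/M$. The average power over $A,B$ is therefore at most $0.1+4\alpha$, so some $P_{A,B}$ satisfies this bound. ∎
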